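# Tape-Free Sequential Backpropagation through Dense Rational Networks Is as Hard as Matrix Multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** Giusti and Pagani showed that the unzipping phase of JAX Autodiff can be skipped in a linear λ-calculus, where the tape survives inside closures. They asked whether it can also be skipped in a first-order language, and suggested replacing the closures with matrices. On a dense network this removes the tape, at the price of one matrix product per layer.

We prove that this price is necessary for exact programs that use field operations in characteristic zero and read the layers with one head moving in either direction. Take a dense network of width $n\ge100$ and depth $L$, with a rational activation of degree at least two. If such a program computes its gradient with $S$ registers and at most $KL$ head moves, and $L\ge(KS)^{140K}$, then it performs $\Omega(Ln^\omega)$ multiplications and divisions. Here $\omega$ is the exponent of matrix multiplication. In this model, with memory $L^{o(1)}$ and time linear in $L$, the optimal cost per layer therefore has exponent exactly $\omega$.

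## 1 Introduction

Let $P$ be a program that applies $L$ dense layers of width $n$ and returns a number. It runs in $O(Ln^2)$ operations and keeps $O(n)$ numbers alive besides its weights. JAX obtains its gradient as
$$\mathcal T(\mathcal U(\mathcal F(P))),$$
the composite of forward differentiation, unzipping and transposition [2]. All three preserve the workload up to a constant factor. Unzipping does not preserve memory: it moves the primal computation to the front, and leaves a *tape* of $\Theta(Ln)$ numbers for the transposed part to consume.

Giusti and Pagani [1] encode these transformations in a linear λ-calculus, λLL, where $\mathcal T$ can be applied directly to $\mathcal F(P)$. This works because λLL has variables for linear maps, whose closures capture the primal values. Their conclusion asks how to do the same in the first-order language of JAX, and proposes variables that encode matrices.

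A matrix has size independent of $L$, so this proposal eliminates the tape. But composing two linear maps now costs a matrix product. Could another encoding, or a cleverer sequence of passes, do better?

We show that it cannot improve the exponent, provided the program is exact, uses field operations in characteristic zero, and reads the layers with a single two-way head. For every rational activation of degree at least two, such as $z\mapsto z^2$, a gradient program must do one of the following:

- keep $L^{\Omega(1)}$ numbers in memory;
- traverse the network an unbounded number of times;
- spend $\Omega(n^\omega)$ operations per layer.

The program need not use the chain rule, compute any activation or store any Jacobian. Our proof extracts a matrix multiplication algorithm from whatever it does.

**Benefits of this work.** With $O(n^2)$ registers, the gradient with respect to the input vector can be computed while reading each weight once. From that amount of memory onwards, counting reads or passes cannot show any overhead for this problem. Our bound counts arithmetic operations, and it holds for every memory bound independent of the depth.

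The exponent is attained. So, in our model, tape-free gradients of these networks have overhead $O(n^\varepsilon)$ for every $\varepsilon>0$ if and only if $\omega=2$. This equivalence is unconditional. A superconstant overhead follows from it only if $\omega>2$.

**Contents of the paper.** Section 2 fixes the model and Section 3 states the results. Sections 4 to 6 give the three parts of the argument. Section 7 returns to the question of [1], and Section 8 lists what remains open. The appendices contain all the proofs.

**Related work.** Baur and Strassen [3] proved that gradients are cheap when memory is free. Griewank's checkpointing [4] trades memory for recomputation, and optimal schedules are known [5]. That optimality concerns schedules which store and recompute states of the given program.

Kaltofen [6, Problem 6] asked for a transposition principle that preserves both time and space. Bostan, Lecerf and Schost [7] treat linear straight-line programs whose coefficients are given. In $\mathcal F(P)$ the coefficients are computed along the way. Reversible networks [8] avoid the tape by changing the architecture. Moonwalk [9] propagates cotangents forwards through inverse Jacobians, and we use this idea in our upper bound. We know of no earlier reduction from matrix multiplication to memory-bounded gradient computation.

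The proof borrows crossing sequences from Hennie [10], and its induction follows the pattern of pointer chasing [11]. Measuring messages by dimension goes back to Abelson [12]. Reading a bilinear algorithm off a truncated power series is due to Strassen [13], and reductions from matrix multiplication to a single scalar function appear in [3]. The last step is Schönhage's asymptotic sum inequality [14].

## 2 Brief summary of the setting

### 2.1 Networks

Fix a field $\Bbbk$ of characteristic zero and a rational function $\sigma\in\Bbbk(z)$ of degree at least two. The degree is the larger of the degrees of the numerator and denominator in lowest terms. The network $P_{n,L}$ takes a vector $x_0$ and layers $y_t=(W_t,b_t)$, with $W_t$ of size $n\times n$. It computes
$$z_t=W_tx_{t-1}+b_t,\qquad x_t=\sigma(z_t)\qquad(1\le t\le L),$$
with $\sigma$ applied entrywise, and returns the first entry of $x_L$.

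The entries of the inputs are indeterminates, generating the field $\mathbb F=\Bbbk(x_0,y_1,\dots,y_L)$. Put
$$D_t=\operatorname{diag}\sigma'(z_t),\qquad M_t=D_tW_t,\qquad w_t=(1,0,\dots,0)\,M_L\cdots M_{t+1}.$$
The row $w_t$ is the cotangent of $x_t$, and $w_0$ is the gradient with respect to $x_0$.

Since $b_t=z_t-W_tx_{t-1}$, the entries of $x_0$, the $z_t$ and the $W_t$ are also independent generators of $\mathbb F$. We call them the *activation coordinates*. All the matrices $W_t$, $D_t$ and $M_t$ are invertible over $\mathbb F$.

### 2.2 Sequential programs

**Definition 1.** A *sequential program* has $S\ge n$ registers and a head. Initially the registers hold $x_0$ and zeros, and the head is at layer 1. The program is a list of instructions, each of which does one of the following:

- loads a constant of $\Bbbk$, or an entry of the layer under the head, into a register;
- stores the sum, difference, product or quotient of two registers in a register;
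- moves the head to an adjacent layer.

It *computes the gradient* if, when run over $\mathbb F$, it never divides by zero and ends with $w_0$ in its registers.

The layers are read-only and do not count towards $S$. The program may depend arbitrarily on $n$ and $L$.

**Remark 1.** A program that sends all partial derivatives to a write-only output satisfies Definition 1 after adding $n$ registers to retain $w_0$. Tests do not help either. A finite decision tree has a path followed by a Zariski-dense set of inputs, and that path is a sequential program.

### 2.3 Matrix multiplication

The *rank* of a trilinear form is the least number of products of three linear forms, one in each group of variables, that sum to it. We use two facts [14; 15, Chapters 15 and 16].

**(M1)** The exponent $\omega\le3$ is the same for all fields of characteristic zero. For every $\varepsilon>0$, the usual block recursions multiply and invert generic $n\times n$ matrices with $O(n^{\omega+\varepsilon})$ operations and $O(n^2)$ registers.

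**(M2)** Let $\Omega$ be a field of characteristic zero, and let $X_g,Y_g,Z_g$ be $k\times k$ matrices of variables, with $k\ge2$. If a trilinear form of rank at most $R$ over $\Omega[\theta,\theta^{-1}]$ equals $\sum_{g=1}^m\operatorname{tr}(Z_gY_gX_g)+O(\theta)$, then $R\ge mk^\omega$.

## 3 Workload

Known methods give the following upper bounds.

**Proposition 1 (Matrices and checkpoints).** All partial derivatives of $P_{n,L}$ can be output by a sequential program with either of these costs:

1. $O(n^2)$ registers, at most $3L$ moves and $O(Ln^{\omega+\varepsilon})$ instructions, for any fixed $\varepsilon>0$;
2. $O(dnL^{1/d})$ registers, $O(dL)$ moves and $O(dLn^2)$ instructions, for any integer $d\ge1$.

Our main result is a converse.

**Theorem 2 (Recompute or multiply matrices).** Let $\Bbbk$ and $\sigma$ be as in Section 2.1, and let $n\ge100$ and $K\ge1$ be integers. Suppose a sequential program with $S$ registers and at most $KL$ moves computes the gradient of $P_{n,L}$. If $L\ge(KS)^{140K}$, it performs at least $10^{-6}Ln^\omega$ multiplications and divisions.

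Call a family of sequential gradient programs *tape-free with cost $T(n)$* if the program for $P_{n,L}$ has at most $L\,T(n)$ instructions and, for each fixed $n$, uses $L^{o(1)}$ registers as $L\to\infty$.

**Corollary 3 (Exponent).** Every tape-free family of sequential programs has $T(n)\ge10^{-6}n^\omega$ for $n\ge100$. For every $\varepsilon>0$, some such family has $T(n)=O(n^{\omega+\varepsilon})$.

If moving to a layer means loading its weights, we also obtain the trade-off at finite depth.

**Corollary 4 (Trade-off).** Charge $n^2$ for a move and 1 for any other instruction. Let $n\ge100$ and $(n\log_2L)^2\le S\le L$. Every sequential gradient program with $S$ registers costs
$$\Omega\Big(L\cdot\min\Big\{n^2\,\frac{\log L}{\log S},\ n^\omega\Big\}\Big).$$
For each $\varepsilon>0$, the same expression with $\omega+\varepsilon$ in place of $\omega$ is attained, up to a constant factor, with $O(S)$ registers.

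**Notational conventions.** From now on $n\ge100$, and
$$k=\lfloor n/12\rfloor,\qquad \rho=k+1.$$
Thus $k\ge8$, $k\ge n/14$ and $\rho\le n/2$. An interval $(i,j]$ is a set of layers. In Sections 4 and 5, $\Omega$ is an algebraically closed field containing $\Bbbk(x_0,y_1,\dots,y_p)$, and all layers mentioned lie in $(0,p]$.

## 4 Irreversibility

A program that walks backwards from $x_e$ cannot recover the earlier activations. For $\sigma(z)=z^2$ it would have to choose square roots. We need a stronger statement: short summaries of such a walk leave some activation completely undetermined, even after a few arbitrary elements are added to them.

**Lemma 5 (Free activation).** Let $G\subseteq\Omega$ be a field containing $\Bbbk(x_e)$, over which the entries of $y_{c+1},\dots,y_e$ are algebraically independent. Put $Q=G(y_{c+1},\dots,y_e)$. Suppose we are given positive integers $A,\beta,\ell$ with $\ell>2\beta$, and:

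- indices $c\le j_1<\dots<j_{2A}$, at least $\ell$ apart, with $j_{2A}+\ell<e$;
- sets $B_1,\dots,B_{2A}\subseteq Q$, each of size at most $\beta$;
- a tuple $\gamma$ of at most $A$ elements of $\Omega$.

Then for some $a$ the entries of $x_{j_a}$ are algebraically independent over $\Bbbk(B_a,\gamma)$.

## 5 Matrix products

We find the matrix products in the third-order Taylor expansion of the program.

**Lemma 6 (Cubic parts).** Run a straight-line computation with $N$ multiplications and divisions in a power series ring over $\Omega$. Suppose its inputs are affine and its divisors have nonzero constant terms. Then the degree-three part of any linear combination of its values is a sum of $N$ products of three linear forms.

**Lemma 7 (Triangular sums).** Let
$$\Theta=\sum_{1\le g\le g'\le g''\le m}\Theta_{gg'g''}(X_g,Y_{g'},Z_{g''})$$
be trilinear in $k\times k$ matrices, with $\Theta_{ggg}=\operatorname{tr}(Z_gY_gX_g)$. Restrict each of the three groups of variables to a subspace of codimension at most $s$. The restriction has rank at least $(m-3s)k^\omega$.

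Let $J=(j,j+3m]$, and let $\delta=(\delta_t)_{t\in J}$ be $n\times n$ matrices of variables. The perturbation of $y_t$ that adds $\delta_t$ to $W_t$ and preserves all activations is
$$\hat\delta_t=(\delta_t,\,-\delta_tx_{t-1}).$$
For $U\in\Omega^{\rho\times n}$ and $V\in\Omega^{n\times\rho}$, let $T_{U,V}(\delta)$ be the degree-three part of
$$\operatorname{tr}\big(U\,D_{j+3m}(W_{j+3m}+\delta_{j+3m})\cdots D_{j+1}(W_{j+1}+\delta_{j+1})\,V\big).$$

The next lemma says that this form is expensive, and that work done without knowing the activations does not make it cheaper.

**Lemma 8 (Extraction).** Let $U$ and $V$ have rank $\rho$. Let the entries of $x_j$ be algebraically independent over a subfield $B\supseteq\Bbbk(y_J)$. Suppose that, modulo an ideal generated by $s$ linear forms in $\delta$,
$$T_{U,V}(\delta)\equiv\mathrm{Old}(\hat\delta)+\mathrm{New}(\hat\delta).$$
Here $\mathrm{Old}$ is a sum of $N$ products of three linear forms over $\Omega$, and $\mathrm{New}$ is any cubic form with coefficients in $B$. Then $18N\ge(m-6s)k^\omega$.

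## 6 Transpose

Fix a sequential gradient program whose head ends at layer 1. Fix an integer $\kappa\ge1$, and put
$$A=\kappa S^2,\qquad h=108A.$$
*Boundary $p$*, for $1\le p<L$, separates layers $p$ and $p+1$. It is *quiet* if the head crosses it at most $\kappa$ times. A segment $(j,j+h]$ is *cheap* if boundaries $j$ and $j+h$ are quiet and fewer than $Ak^\omega$ multiplications and divisions occur while the head is inside it.

Let $E(p,\tau)$ be the field generated over $\Bbbk(x_0,y_1,\dots,y_p)$ by the register contents at the leftward crossings of boundary $p$ before time $\tau$. It contains every value computed up to time $\tau$ while the head is in $(0,p]$.

**Definition 2.** The pair $(p,\tau)$ is *undecided* if the entries of $w_p$ have transcendence degree at least $\rho$ over $E(p,\tau)$.

Write $\infty$ for the end of the program. The field $E(p,\infty)$ contains $w_0$, and hence $w_p=w_0(M_p\cdots M_1)^{-1}$. So $(p,\infty)$ is never undecided.

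Cheap segments force the head to make another round trip, after which a cotangent is still undecided.

**Lemma 9 (Step).** Suppose the head crosses a quiet boundary $p$ rightwards at time $\tau$, and $(p,\tau)$ is undecided. Suppose $(0,p]$ contains $(A+1)(u+11A^2)$ disjoint cheap segments, where $u\ge1$. Then there are boundaries $c<f\le p$ and a time $\tau'>\tau$ such that:

1. $(c,f]$ contains $u$ of these segments, the first starting at $c$ and the last ending at $f$;
2. after $\tau$ the head visits layer $c$, and then crosses boundary $f$ rightwards at time $\tau'$;
3. $(f,\tau')$ is undecided.

The proof compares $\rho$ runs that agree on the left of $p$ until time $\tau$ but have independent cotangents. They share the work done there before $\tau$, which becomes $\mathrm{Old}$ in Lemma 8. The work on the way back to $c$ becomes $\mathrm{New}$, by Lemma 5. Iterating gives the statement behind Theorem 2.

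**Proposition 10 (Few cheap segments).** Any family of disjoint cheap segments has fewer than $A^2(24A)^\kappa$ members.

## 7 Comparison with closures and checkpoints

For $P_{n,L}$ the available methods have the following costs.

| Method | Working memory | Operations per layer |
|---|---|---|
| Unzipping [2] | $O(Ln)$ | $O(n^2)$ |
| Closures, without unzipping [1] | $O(Ln)$ | $O(n^2)$ |
| Checkpoints with $d$ levels [4] | $O(dnL^{1/d})$ | $O(dn^2)$ |
| Matrices in place of closures | $O(n^2)$ | $O(n^{\omega+\varepsilon})$ |
| Any tape-free sequential family | $L^{o(1)}$ | $\Omega(n^\omega)$ |

One can always replace a closure by the tuple of its captured values, but that tuple is the tape. We therefore read the question of [1] as asking for an encoding whose size does not grow with the depth.

Consider any rational gradient program made of forward and reverse scans over the layers, with no stacked intermediate results. Suppose the number of scans, the size of their bodies and the size of the carried state depend only on $n$. Such programs form a tape-free sequential family. By Corollary 3, the matrices proposed in [1] have the best exponent among them, and none preserves the workload up to a constant factor unless $\omega=2$.

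**Remark 2.** If $\sigma$ has degree one, a backward pass can recover $x_{t-1}$ from $x_t$ by solving one linear system. Extending Theorem 2 to that case would show that solving a single linear system has exponent $\omega$, which to our knowledge is open.

## 8 Conclusion

For dense networks with a rational activation of degree at least two, the exponent of exact, tape-free, sequential backpropagation in characteristic zero is $\omega$.

Two restrictions are used essentially in the proof. The single head lets us charge each multiplication to one segment. We do not prove the bound for programs with random access to the layers, so we do not settle Kaltofen's problem in that model. The restriction to exact field operations is what makes the activations irreversible. Programs that extract roots, or that only approximate the gradient, are not covered.

## Appendices

We use two standard facts about fields of characteristic zero. Elements are algebraically independent over a subfield exactly when their Kähler differentials over it are linearly independent. In that case, some derivation that vanishes on the subfield takes any prescribed values on them.

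## A Irreversibility

**Proof of Lemma 5.** For $c<t\le e$, the vector $z_t$ is algebraic over $\Bbbk(x_t)$, and $x_{t-1}=W_t^{-1}(z_t-b_t)$. Hence each $x_t$ with $c\le t\le e$ is algebraic over $G(y_{t+1},\dots,y_e)$.

*Conjugates.* Let $c\le s\le e-2$. We claim that some entry of $x_s$ lies outside $Q(x_{s+1})$.

Let $G'$ be the algebraic closure of $G(y_{s+3},\dots,y_e)$ in $\Omega$. It contains $z_{s+2}$. Put $G''=G'(y_{c+1},\dots,y_{s+1},W_{s+2})$. The entries of $b_{s+2}=z_{s+2}-W_{s+2}x_{s+1}$ are algebraically independent over $G''$. So $G''(x_{s+1})=G''(b_{s+2})$ is a rational function field in the entries of $x_{s+1}$, and it contains $Q(x_{s+1})$.

If this field contained $x_s$, it would contain $z_{s+1}$. The first entry of $x_{s+1}$ would then be $\sigma$ of a rational function. Taking degrees in that entry would show that $\deg\sigma$ divides 1. This proves the claim.

There is therefore an automorphism $\alpha_s$ of $\Omega$ that fixes $Q(x_{s+1})$ and moves $x_s$. It also fixes $x_{s+2},\dots,x_e$.

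*Differentials.* Work with differentials of $\Omega$ over $G$. Those of the entries of $y_{c+1},\dots,y_e$ are independent. We write an element of their span as a sequence of $n\times(n+1)$ blocks, one for each layer. We have $dx_e=0$ and
$$dx_{t-1}=M_t^{-1}dx_t-W_t^{-1}(dW_t\,x_{t-1}+db_t).$$
So for a nonzero row $\eta$, block $t$ of $\eta\,dx_j$ is zero when $t\le j$. When $t>j$, it has the form
$$v_t\,(x_{t-1}^{\mathsf T},1),\qquad v_t\text{ a nonzero column}.\tag{1}$$

Let $\mathcal V$ be the $\Omega$-span of the differentials of the elements of $\bigcup_aB_a$. It has dimension at most $2A\beta$. Its generators have coordinates in $Q$, so it is stable under each $\alpha_s$ applied coordinatewise.

*Counting.* Suppose the lemma fails. For every $a$ there is then a row $\eta_a\ne0$ with
$$\xi_a:=\eta_a\,dx_{j_a}\in\mathcal V+\operatorname{span}(d\gamma).$$
The $\xi_a$ are independent, because their first nonzero blocks are in different positions. Their span therefore meets $\mathcal V$ in dimension at least $A$. By Gaussian elimination, for at least $A$ values of $a$ there is an element
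$$\zeta_a\in\mathcal V\cap\big(\xi_a+\operatorname{span}(\xi_{a'}:a'>a)\big).$$

Fix such an $a$. The blocks of $\zeta_a$ vanish up to $j_a$, and have the form (1) on $(j_a,j_a+\ell]$. Consider the $\ell$ vectors $\alpha_s\zeta_a\in\mathcal V$ with $j_a\le s<j_a+\ell$.

For $t\in(j_a,j_a+\ell]$, let $\pi_t$ take block $t$ modulo the matrices of the form $v\,(x_{t-1}^{\mathsf T},1)$. Then $\pi_t(\alpha_s\zeta_a)=0$ for $t\ge s+2$, while $\pi_{s+1}(\alpha_s\zeta_a)\ne0$. Hence these $\ell$ vectors have independent restrictions to $(j_a,j_a+\ell]$. They also vanish up to $j_a$.

The intervals $(j_a,j_a+\ell]$ are disjoint, so the vectors obtained for all such $a$ are independent. Thus $\dim\mathcal V\ge A\ell>2A\beta$, a contradiction. ∎

## B Matrix products

**Proof of Lemma 6.** Write $a_i$ for the degree-$i$ part of $a$. Associate the quadratic form $a_1b_1$ with a multiplication $ab$, and $b_1c_1$ with a division $c=a/b$. Let $\mathfrak a$ be the ideal generated by these $N$ forms.

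By induction, the parts of degree two and three of every value lie in $\mathfrak a$. For a product, this follows by expanding it. For a quotient, expand $a=bc$ and solve for $c_2$, then for $c_3$. Finally, a cubic form in $\mathfrak a$ is a sum of the $N$ generators, each multiplied by a linear form. ∎

**Proof of Lemma 7.** Let $\mathcal X,\mathcal Y,\mathcal Z$ be the subspaces. Call $g$ *good for $\mathcal X$* if every $k\times k$ matrix is component $g$ of an element of $\mathcal X$ whose earlier components vanish. Filtering $\mathcal X$ by the first nonzero component shows that at most $s$ indices are not good. Define goodness for $\mathcal Y$ in the same way, and for $\mathcal Z$ with "later" in place of "earlier".

At least $m-3s$ indices are good for all three. For each of these, choose linear maps $\lambda_g,\lambda'_g,\lambda''_g$ that lift a matrix to such elements of $\mathcal X,\mathcal Y,\mathcal Z$. Summing over these indices, substitute
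$$X=\sum_g\theta^{-g}\lambda_g(X'_g),\qquad Y=\sum_g\theta^{-g}\lambda'_g(Y'_g),\qquad Z=\sum_g\theta^{2g}\lambda''_g(Z'_g).$$

A term in $X'_a,Y'_b,Z'_c$ can come from $\Theta_{gg'g''}$ only if $a\le g\le g'\le g''\le c$ and $b\le g'$. It carries the factor $\theta^{2c-a-b}$. The exponent is nonnegative, and it is zero only when all six indices agree. So the result is $\sum_g\operatorname{tr}(Z'_gY'_gX'_g)+O(\theta)$, and (M2) applies. ∎

**Proof of Lemma 8.**

*Removing $\mathrm{New}$.* Take a derivation $\partial$ of $\Omega$ that vanishes on $B$. We may prescribe $\partial x_j$ freely. For $t\in J$ we have $\partial z_t=W_tM_{t-1}\cdots M_{j+1}\,\partial x_j$, and the diagonal entries of $D_t^{-1}\partial D_t$ are
$$(\sigma''/\sigma')(z_{t,i})\;\partial z_{t,i}\qquad(1\le i\le n).$$
Since $\sigma''\ne0$, these are independent linear forms in $\partial x_j$. Choose $\partial x_j$ so that, for each $t$, they take distinct values.

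Apply $\partial$ to the coefficients of the assumed congruence. We have $\partial\,\mathrm{New}=0$ and $\partial\hat\delta_t=(0,-\delta_t\,\partial x_{t-1})$. Hence
$$(\partial T_{U,V})(\delta)=(\partial\,\mathrm{Old})(\hat\delta)\tag{2}$$
whenever every $\delta_t\,\partial x_{t-1}$ vanishes, together with the $s$ linear forms and their $s$ images under $\partial$. By the Leibniz rule, $\partial\,\mathrm{Old}$ is a sum of $3N$ products of three linear forms.

*A substitution.* Put
$$U_t=UM_{j+3m}\cdots M_{t+1}D_t,\qquad V_t=M_{t-1}\cdots M_{j+1}V,\qquad P_{t',t}=M_{t'-1}\cdots M_{t+1}D_t.$$
Then $U_t$ and $V_t$ have rank $\rho$, and
$$T_{U,V}=\sum_{t<t'<t''}\operatorname{tr}\big(U_{t''}\,\delta_{t''}\,P_{t'',t'}\,\delta_{t'}\,P_{t',t}\,\delta_t\,V_t\big).\tag{3}$$

Split $J$ into $m$ consecutive triples. On the $g$-th triple $t,t+1,t+2$, substitute
$$\delta_t=C_tX_gR_t,\qquad\delta_{t+1}=C_{t+1}Y_gR_{t+1},\qquad\delta_{t+2}=C_{t+2}Z_gR_{t+2}.$$
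The $n\times k$ matrices $C_i$ and the $k\times n$ matrices $R_i$ are chosen so that:

- (a) $R_i\,\partial x_{i-1}=0$ for $i=t,t+1,t+2$;
- (b) $R_iV_i=R_i\,\partial V_i=0$ for $i=t+1,t+2$;
- (c) $U_iC_i=(\partial U_i)C_i=0$ for $i=t,t+1$;
- (d) $R_tV_tU_{t+2}C_{t+2}=I$;
- (e) $R_{t+2}D_{t+1}C_{t+1}=I$;
- (f) $R_{t+1}D_tC_t=0$ and $R_{t+1}(\partial D_t)C_t=I$.

Conditions (d), (e) and (f) involve disjoint pairs of matrices. For each, it suffices to find a pairing of rank at least $k$ between rows and columns allowed by (a)–(c). For (d), the matrix $V_tU_{t+2}$ has rank $\rho$ and there is one constraint, so the rank is at least $\rho-1=k$. For (e), the rank is at least $n-4\rho-1\ge k$.

For (f), let $\mathcal A$ be spanned by the sums $\mathbf e_{2i-1}+\mathbf e_{2i}$ of standard basis vectors. The diagonal entries of $D_t^{-1}\partial D_t$ are distinct, so $D_t\mathcal A+(\partial D_t)\mathcal A$ has dimension $2\dim\mathcal A$. Let $\mathcal A'\subseteq\mathcal A$ consist of the columns allowed by (c). It has dimension at least $\lfloor n/2\rfloor-2\rho$. The rows that vanish on $D_t\mathcal A'$ pair with $(\partial D_t)\mathcal A'$ with rank $\dim\mathcal A'$. After imposing (a) and (b), the rank is still at least
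$$\lfloor n/2\rfloor-4\rho-1\ge2k-5\ge k.$$

*The trilinear part.* Let $\Theta$ be the part of the substituted $\partial T_{U,V}$ that has degree one in each of $X$, $Y$ and $Z$. Apply the Leibniz rule to (3) before substituting. By (b), the earliest layer of a nonzero term carries an $X$. By (c), its latest layer carries a $Z$. So $\Theta$ has the triangular shape of Lemma 7.

Within one triple, $P_{t+1,t}=D_t$. By (f), the only surviving term is the one in which $\partial$ falls on this factor. By (d)–(f), it equals $\operatorname{tr}(Z_gY_gX_g)$.

By (a), equation (2) holds once $X$, $Y$ and $Z$ are each restricted to a subspace of codimension at most $2s$. The trilinear part of a product of three linear forms has rank at most 6. So the restriction of $\Theta$ has rank at most $18N$, and Lemma 7 gives the result. ∎

## C Transpose

**Proof of Lemma 9.** Write $E=E(p,\tau)$. Let $r_\tau$ be the register contents at time $\tau$; they lie in $E$.

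*Step 1: parallel runs.* Choose embeddings $\iota_1,\dots,\iota_\rho$ of $\mathbb F$ over $E$ into an algebraically closed field $\Omega$, with images algebraically independent over $E$. Each gives a run of the program with the same head movements. These runs share $x_0,y_1,\dots,y_p$, and all values computed in $(0,p]$ up to time $\tau$.

The row $\iota_i(w_p)$ has transcendence degree at least $\rho$ over the field generated by $E$ and the earlier images. It therefore cannot be a linear combination of the $i-1<\rho$ earlier rows. So the rows $\iota_i(w_p)$ are linearly independent.

*Step 2: an interval without a checkpoint.* Let $R$ be the field generated over $\Bbbk$ by $r_\tau$ and all $\iota_i(y_t)$ with $t>p$. For $t\le p$, put
$$F_t=\Bbbk(x_t,y_{t+1},\dots,y_p),\qquad d(t)=\operatorname{trdeg}(RF_t/F_t).$$
The fields $F_t$ decrease with $t$, so $d$ is nondecreasing.

Let $\nu=(L-p)(n^2+n)$. Counting generators gives $d(t)\le\rho\nu+S$. Since $F_t\subseteq E$ and $p$ is quiet,
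$$d(t)\ge\rho\operatorname{trdeg}(\mathbb F/E)\ge\rho(\nu-\kappa S).$$
Thus $d$ increases by at most $\rho\kappa S+S\le A$ in total.

Split the segments into $A+1$ consecutive groups of $u+11A^2$. Some group, extending from boundary $c$ to boundary $e$, has $d(c)=d(e)$. Put $G=RF_e$ and $Q=G(y_{c+1},\dots,y_e)$.

The field $F_t$ has transcendence degree $n+(p-t)(n^2+n)$ over $\Bbbk$. By additivity,
$$\operatorname{trdeg}(RF_c/G)=\operatorname{trdeg}(F_c/F_e)=(e-c)(n^2+n).$$
Since $RF_c$ is algebraic over $Q$, the entries of $y_{c+1},\dots,y_e$ are algebraically independent over $G$.

Let $f$ be the right end of the $u$-th segment of this group. Let $\tau''$ be the first arrival of the head at layer $c$ after $\tau$, which exists because the head ends at layer 1. Let $\tau'$ be the next rightward crossing of $f$, or $\infty$ if there is none.

Between $\tau$ and $\tau''$, every run starts from $r_\tau$ and reads only layers to the right of $c$. All its values in that period therefore lie in $Q$.

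It suffices to prove that $(f,\tau')$ is undecided, since this also excludes $\tau'=\infty$. Suppose it is not.

*Step 3: a first-order identity.* Let $\mu$ list the register contents at the leftward crossings of $f$ before $\tau'$. It has at most $\kappa S$ entries, all recorded by time $\tau''$.

In activation coordinates, let $\mathcal D$ be the $\mathbb F$-span of the partial derivatives with respect to the entries of $W_{f+1},\dots,W_e$. An element of $\mathcal D$ that kills $\mu$ kills $E(f,\tau')$. So the values of these elements on $w_f$ form a space of dimension less than $\rho$. Its annihilator $\Gamma\subseteq\mathbb F^n$ has dimension at least $\rho$. For each column $q\in\Gamma$ there is a row $\gamma$ such that
$$(\partial w_f)\,q=\gamma\,\partial\mu\qquad\text{for all }\partial\in\mathcal D.\tag{4}$$
Choose such pairs $(q_i,\gamma_i)$ one after another, so that $\iota_1(q_1),\dots,\iota_\rho(q_\rho)$ are linearly independent. Together, the rows $\iota_i(\gamma_i)$ have at most $\rho\kappa S\le A$ entries.

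*Step 4: choosing a segment.* Let $J=(j,j+h]$ be one of the $11A^2$ segments of the group that lie in $(f,e]$. A *turn* of $J$ is a maximal period, before $\tau''$, during which the head is in $J$. There are at most $\kappa$ turns. Each is either *old*, ending by time $\tau$, or *new*, starting after it.

For a turn $v$, let $r_v$ be the register contents at its start. Let $\Phi_v(r,y_J)$ be the rational map on registers computed by its instructions. Let $H_v$ be the Jacobian of $\mu$ with respect to the registers at the end of $v$, with the layers held fixed. Rows of $H_v$ for entries of $\mu$ recorded earlier are zero.

If $v$ is new, then $\iota_i(r_v)$ and $\iota_i(H_v)$ have entries in $Q$, by Step 2. Let $B_J$ consist of these entries, for all $i$ and all new $v$, together with the entries of $y_J$. Then
$$|B_J|\le h(n^2+n)+\rho\kappa(S+\kappa S^2)\le217A^2.$$

Among the $11A^2$ segments, select those numbered $1+5Aa$ for $0\le a<2A$. Their left ends satisfy the hypotheses of Lemma 5 with $\ell=5Ah=540A^2$ and $\beta=217A^2$. So we can fix $J$ such that $x_j$ is algebraically independent over
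$$B=\Bbbk\big(B_J,\iota_1(\gamma_1),\dots,\iota_\rho(\gamma_\rho)\big).$$

*Step 5: a third-order identity.* In activation coordinates, let
$$\Delta=\sum_{t\in J}\sum_{a,b}(\delta_t)_{ab}\,\frac{\partial}{\partial(W_t)_{ab}},$$
acting on $\mathbb F[\delta]$. It kills all activations and all layers outside $J$. Moreover $\Delta y_J=\hat\delta$ and $\Delta\hat\delta=0$. By (4) and the chain rule,
$$(\Delta w_f)\,q=\sum_v\lambda_v\Psi_v,\qquad\text{where }\lambda_v=\gamma H_v,\quad\Psi_v=\partial_y\Phi_v(r_v,y_J)[\hat\delta].$$

Apply $\Delta$ twice. The left side becomes
$$(\Delta^3w_f)q+2(\Delta^2w_f)\Delta q+(\Delta w_f)\Delta^2q.$$
The term $\lambda_v\Psi_v$ becomes
$$(\Delta^2\lambda_v)\Psi_v+2(\Delta\lambda_v)\Delta\Psi_v+\lambda_v\,\partial_y^3\Phi_v[\hat\delta,\hat\delta,\hat\delta]+\lambda_v\,\partial_r\partial_y\Phi_v[\hat\delta]\;\Delta^2r_v,$$
plus terms divisible by entries of $\Delta r_v$.

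Work modulo the entries of
$$\Delta q,\quad\Delta w_f,\quad\Psi_v,\quad\Delta\lambda_v,\quad\Delta r_v,\quad\lambda_v\,\partial_r\partial_y\Phi_v[\hat\delta].$$
These are at most $2n+4\kappa S$ linear forms in $\delta$. We obtain
$$\tfrac16(\Delta^3w_f)\,q\equiv\sum_v\gamma H_v\,\Phi_v^{(3)}(\hat\delta),\tag{5}$$
where $\Phi_v^{(3)}$ is the degree-three Taylor part of $\Phi_v(r_v,\cdot)$ at $y_J$.

*Step 6: adding the runs.* Apply $\iota_i$ to (5) for the pair $(q_i,\gamma_i)$, and sum over $i$. The resulting congruence holds modulo at most $\rho(2n+4\kappa S)\le3A$ linear forms.

Its left side is $T_{U,V}$, where $U$ has rows $\iota_i(w_p)M_p\cdots M_{j+h+1}$ and $V$ has columns $M_j\cdots M_{f+1}\,\iota_i(q_i)$. Both have rank $\rho$, by Steps 1 and 3.

On the right, the new turns contribute a cubic form with coefficients in $B$. For an old turn, $r_v$ lies in $E$, so $\Phi_v^{(3)}$ is the same in all $\rho$ runs. The old turns therefore contribute the cubic part of a linear combination of the values of *one* computation. By Lemma 6, this is a sum of $N$ products of three linear forms, and $N<Ak^\omega$ because $J$ is cheap.

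Lemma 8, with $m=36A$ and $s=3A$, gives $18N\ge18Ak^\omega$. This is a contradiction. ∎

**Proof of Proposition 10.** Put $u_i=A^2(24A)^i$, so that $u_{i+1}\ge(A+1)(u_i+11A^2)$. Suppose there are $u_\kappa$ disjoint cheap segments. Let $p<L$ be the right end of the last one. Let $\tau$ be the first crossing of $p$, or $\infty$ if there is none.

Then $E(p,\tau)=\Bbbk(x_0,y_1,\dots,y_p)$. We have $w_p=(w_{p+1}D_{p+1})W_{p+1}$. In activation coordinates, neither $E(p,\tau)$ nor the nonzero row $w_{p+1}D_{p+1}$ involves $W_{p+1}$. So $w_p$ has transcendence degree $n$ over $E(p,\tau)$. Thus $(p,\tau)$ is undecided, and $\tau\ne\infty$.

Apply Lemma 9 $\kappa$ times, with $u=u_{\kappa-1},\dots,u_0$, each time to the segments retained by the previous application. The intervals $[c,f]$ are nested. The final boundary $f$ is therefore crossed at least twice in each of $\kappa$ disjoint periods. But it is the end of a cheap segment, so it is crossed at most $\kappa$ times. ∎

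## D Workload

**Proof of Proposition 1.** For (1), make a forward pass that maintains $x_t$ and $M_t\cdots M_1$. This gives $w_0$. Rewind, and make a second forward pass that maintains $x_t$ and $w_t=w_{t-1}W_t^{-1}D_t^{-1}$, as in [9]. At layer $t$, output $w_tD_t$ and $(w_tD_t)^{\mathsf T}x_{t-1}^{\mathsf T}$, which are the derivatives with respect to $b_t$ and $W_t$. The costs follow from (M1).

For (2), use multilevel checkpointing [4]. To reverse an interval, split it into $\lceil L^{1/d}\rceil$ parts and store the activation at the start of each during one forward pass. Then reverse the parts recursively, from right to left. Each of the $d$ levels uses $O(nL^{1/d})$ registers, $O(L)$ moves and $O(Ln^2)$ instructions. ∎

**Proof of Theorem 2.** Append moves that return the head to layer 1, for a total of at most $2KL$. Take $\kappa=32K$.

The boundaries in some residue class modulo $h$ are crossed at most $2KL/h$ times in total. At most $L/(16h)$ of them are not quiet. This class delimits at least $L/h-3$ disjoint segments, and at least $7L/(8h)-3$ of these have two quiet ends.

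Since $S\ge100$, we have $24A\le(KS)^4$, and hence
$$\tfrac{8h}{3}\big(A^2(24A)^\kappa+3\big)\le(24A)^{\kappa+3}\le(KS)^{140K}\le L.$$
By Proposition 10, at least $L/(2h)$ segments have quiet ends and are not cheap. The number of multiplications and divisions is therefore at least
$$\frac{L}{2h}\,Ak^\omega=\frac{Lk^\omega}{216}\ge\frac{Ln^\omega}{216\cdot14^3}\ge10^{-6}Ln^\omega.\qquad∎$$

**Proof of Corollary 3.** Fix $n\ge100$ and take $K=\lceil T(n)\rceil$. Then $(KS)^{140K}=L^{o(1)}$, so Theorem 2 applies for large $L$. The upper bound is Proposition 1(1). ∎

**Proof of Corollary 4.** Put $K=\lfloor\log L/(280\log S)\rfloor$. Suppose first that $K\ge1$. Since $K\le S$, we have $(KS)^{140K}\le L$. The program either makes more than $KL$ moves or falls under Theorem 2, and both cases give the bound.

If $K=0$, the claimed bound is $O(Ln^2)$. It holds because $w_0$ depends on $y_L$, so the head makes at least $L-1$ moves.

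For the upper bound, use the cheaper of the two programs of Proposition 1, with $d=\lceil2\log L/\log S\rceil$. The second uses $O(dn\sqrt S)=O(S)$ registers. ∎
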